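# THE GENERALIZED NEWTON PATH AND RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Newton path of a strictly convex quadratic function with $n$ added plus-squared terms has at most $2^n$ segments. We ask what is gained by averaging over the $2^n$ orientations of these terms, an operation that makes several pivoting methods polynomial. In dimension $n$ almost nothing is gained: for an open set of data and starting points, the path has at least $2^{n-1}$ crossings under every orientation. In fixed dimension $m\ge 2$ the largest possible average lies between the orders $n^{(m+1)/2}$ and $n^{m-1/2}$, up to a logarithmic power in the upper bound. In the plane its exponent is therefore $3/2$. The construction also yields linear programs on which Dantzig's self-dual simplex method, with its usual covering vector, needs exponentially many pivots on average over all sign changes of rows and columns.

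**Key words:** *piecewise quadratic function, generalized Newton path, sign-invariant model, self-dual simplex method*

**Mathematics Subject Classification:** *90C05, 90C20, 90C33*

---

## 1 Introduction

We study the problem

$$\text{minimize}\quad f_s(y):=b^Ty+\frac12y^THy+\frac12\sum_{i=1}^n\Big(\big(s_i(a_i^Ty-\gamma_i)\big)^+\Big)^2,\qquad y\in\mathbb R^m, \tag{1}$$

and its generalized Newton path from a point $y^0$, given by

$$\nabla f_s(y(t))=t\,\nabla f_s(y^0),\qquad 1\ge t\ge0. \tag{2}$$

Here $H$ is positive definite, and $s\in\{-1,1\}^n$ selects the penalized side of each hyperplane $a_i^Ty=\gamma_i$. The path is piecewise linear and can be traced with one rank-one update per crossed hyperplane. Such methods go back to Katzenelson [12].

Hauk and Jarre [10] studied this path as an approach to linear programming. They bounded the number of segments by $2^n$ and gave a planar example with about $n^2/4$ segments. Their experiments, made with a line search variant, suggest that the average number of crossings is small. In their first series of experiments, the pairs $(a_i,\gamma_i)$ are independent, symmetrically distributed, and independent of $y^0$. This raises the question considered here: *for given data and a given starting point, how large can the number of crossings be on average over $s$?*

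Earlier work points to a polynomial answer. Worst cases are exponential, as shown by Murty [16] and Fathi [6] for Lemke's method [13], and in [7, 14] for regularization paths. Fathi's example applies to (2), which is a Lemke path for a positive definite matrix when no term is active at $y^0$. These examples, however, concern one choice of signs. After averaging over signs, Adler [1] and Haimovich [9] obtained linear bounds for parametric linear programs. Adler and Megiddo [3], Todd [19], and Adler, Karp and Shamir [2] obtained quadratic bounds for lexicographic versions of the self-dual simplex method. Dedieu, Malajovich and Shub [5] obtained a linear bound for the total curvature of the central path.

The closest negative result known to us is due to Megiddo [15]. For spherically distributed complementarity problems, Lemke's usual ray meets exponentially many complementary cones on average. The matrices there are in general not positive definite, and the count includes cones that the algorithm never visits.

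We prove the following.

* For $m=n$ there are data and starting points with at least $2^{n-1}$ crossings for *every* $s$ (Theorem 1). Exponential averages also occur with a uniformly random starting point and, in dimension $n^2$, with independent, identically distributed symmetric terms (Corollary 1).
* For fixed $m\ge2$ the largest average is at least of order $n^{(m+1)/2}$ and at most $n^{m-1/2+o(1)}$ (Theorem 2). In the plane, averaging thus lowers the exponent from $2$ to exactly $3/2$.
* The quadratic bounds of [2, 3, 19] fail for Dantzig's original self-dual method [4]. Its average over signs can be as large as $\frac14(3/2)^m$ on programs with $m$ constraints and $2m$ variables (Theorem 3).

Our constructions compose folds of the real line. This is the mechanism of Murty's example, and it is also familiar from neural networks [18]. The new point is that the right-hand side of (2) depends on $s$ in just the way that keeps each fold effective, whichever way it opens.

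### Notation

We write $\alpha^+=\max\{\alpha,0\}$ and $r_i(y)=a_i^Ty-\gamma_i$, and $e$ is the all-ones vector. The *data* are $H$, $b$ and the pairs $(a_i,\gamma_i)$. Index $i$ is *active* at $y$ if $s_ir_i(y)>0$. The average over all sign vectors is denoted by $E_s$.

A function has at least $l$ *sign changes* if it takes nonzero values of alternating sign at some points $t_0<\dots<t_l$. The *number of crossings* $N(s,y^0)$ is the total number of sign changes of the functions $r_i(y(t))$ on $[0,1]$. If the hyperplanes are distinct, then for almost every $y^0$ they are crossed one at a time, and Algorithm 1 of [10] takes $N+1\le2^n$ steps.

**Assumption 1** *Throughout, $H$ is symmetric and positive definite.*

## 2 The Newton Path under Changes of Sign

The gradient of $f_s$ is a piecewise affine bijection of $\mathbb R^m$. For $J\subset\{1,\dots,n\}$ set

$$H_J:=H+\sum_{j\in J}a_ja_j^T,\qquad y_J:=H_J^{-1}\Big(\sum_{j\in J}\gamma_ja_j-b\Big).$$

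Neither quantity depends on $s$. If $J$ is the active set at $y$, then

$$\nabla f_s(y)=H_J(y-y_J). \tag{3}$$

By strong convexity, $(\nabla f_s)^{-1}(v)$ depends continuously on $v$ and the data. Sign changes are certified by finitely many strict inequalities. Hence we have:

**Lemma 1** *The number of sign changes of $r_i$ along the preimage of a line or segment in the gradient space does not decrease under sufficiently small perturbations of the data and of that line or segment. In particular, $N$ is lower semicontinuous in the data and in $y^0$.*

Upper bounds therefore need only be proved in general position, and lower bounds extend to open sets of data.

### 2.1 A Prescribed Gradient

We first record what the classical argument of [1, 9] gives.

**Proposition 1** *Fix the data and $v\in\mathbb R^m$. Along the curve $(\nabla f_s)^{-1}(tv)$, $t\in\mathbb R$, each $r_i$ has at most one sign change on average over $s$.*

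*Proof.* Let $i\notin J$. The points $y_J+tH_J^{-1}v$ depend only on those $\gamma_j$ with $j\in J$. For $\gamma$ in general position, $r_i$ thus vanishes for at most one $t$, and no other $r_j$ vanishes for this $t$. (If $r_j$ vanished with $j\in J$, we could delete $j$ from $J$ without changing the point.)

At this point the active set equals $J$ for exactly two sign vectors, since only $s_i$ is free. By (3), all zeros of $r_i$ on all $2^n$ curves arise in this way. Their total number is at most $2\cdot2^{n-1}$. $\square$

Proposition 1 does not apply to (2), because $\nabla f_s(y^0)$ depends on $s$.

**Remark 1** It does apply if the terms are inserted one at a time, as in [2]. At the minimizer of the function with $k-1$ terms, the gradient of the function with $k$ terms is a multiple of $a_k$. The $n$ successive Newton paths therefore have at most $n(n+1)/2$ crossings in total, on average over $s$.

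### 2.2 Newton Paths That Compose Functions of One Variable

Let $h_1,\dots,h_m$ be sums of plus-squared terms in one variable whose derivatives $\psi_k:=h_k'$ have slopes in $[0,1]$. Write $\psi(y)=(\psi_k(y_k))_k$, and let $\|y^0\|_\infty\le1$ and $\|\psi(y^0)\|_\infty\le1$. Define functions of $\tau\in[0,1]$ by

$$\xi_1=\tau,\qquad \xi_{k+1}=\xi_k-2\big(\psi_k(y^0_k+\xi_k)-\psi_k(y_k^0)\big). \tag{4}$$

Then $|\xi_{k+1}|\le|\xi_k|\le1$. We construct a convex function whose Newton path follows $y^0+\xi(\tau)$ closely.

Let $L$ have entries $L_{kj}=2$ for $j<k$ and zeros elsewhere, so that $I+L$ is Murty's matrix [16]. For $0<\epsilon\le3^{-m-1}$ put

$$\Omega:=\operatorname{Diag}(\epsilon^4,\epsilon^8,\dots,\epsilon^{4m}),\qquad G:=L+\epsilon I+\Omega^{-1}L^T\Omega .$$

The matrix $B:=\Omega^{1/2}G\Omega^{-1/2}$ is symmetric, with diagonal entries $\epsilon$ and off-diagonal entries $2\epsilon^{2|k-j|}$. Its off-diagonal row sums are at most $4\epsilon^2/(1-\epsilon^2)<\epsilon$, so $0\prec B\preceq2\epsilon I$. Thus $H:=\Omega^{1/2}B^{-1}\Omega^{1/2}$ is positive definite and satisfies

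$$H^{-1}\Omega=G,\qquad \Omega\preceq2\epsilon H. \tag{5}$$

Consider the function

$$f(y):=-\epsilon^{-1}e^THy+\frac12y^THy+\sum_{k=1}^m\epsilon^{4k}h_k(y_k), \tag{6}$$

which has the form (1). Its quadratic part depends only on $m$ and $\epsilon$.

**Lemma 2** *For $0\le\tau\le1$ the Newton path of (6) satisfies*

$$\|y(1-\epsilon\tau)-y^0-\xi(\tau)\|_\infty\le m3^{m+1}\epsilon .$$

*Proof.* All norms are maximum norms. By (5), $H^{-1}\nabla f(y)=y-\epsilon^{-1}e+G\psi(y)$. For $\zeta:=y(1-\epsilon\tau)-y^0$, equation (2) becomes

$$\zeta+G\big(\psi(y^0+\zeta)-\psi(y^0)\big)=\tau e-\epsilon\tau\big(y^0+G\psi(y^0)\big).$$

Let $T(x):=x+L(\psi(y^0+x)-\psi(y^0))$. Forward substitution shows that $T$ is invertible and that $T^{-1}$ has Lipschitz constant at most $3^{m-1}$. Subtracting consecutive rows shows that (4) is equivalent to $T(\xi)=\tau e$.

Since $\|G-L\|\le2\epsilon$ and $\|G\|\le2m$, we have $\|T(\zeta)-\tau e\|\le2\epsilon\|\zeta\|+(2m+1)\epsilon$. With $\|\xi\|\le1$ this gives

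$$\|\zeta-\xi\|\le3^{m-1}\epsilon\,\big(2\|\zeta-\xi\|+2m+3\big).$$

The claim follows because $2\cdot3^{m-1}\epsilon\le2/9$ and $2m+3\le5m$. $\square$

### 2.3 A Small Example and Its Iteration

Take $h_k(x)=\frac12((s_kx)^+)^2$, so that $\psi_k(x)=\frac12(x+s_k|x|)$. With $\theta_k:=-y_k^0$, recursion (4) reads

$$\xi_1=\tau,\qquad \xi_{k+1}=s_k\big(|\theta_k|-|\xi_k-\theta_k|\big), \tag{7}$$

and hyperplane $k$ is crossed when $\xi_k-\theta_k$ changes sign.

For example, let $\theta_1=1/3$ and $\theta_2=1/9$.

**Case 1.** If $s_1=1$, then $\xi_2$ rises to $1/3$ and falls to $-1/3$. It passes $\theta_2$ twice.

**Case 2.** If $s_1=-1$, then $\xi_2$ falls to $-1/3$ and rises to $1/3$. It passes $\theta_2$ once.

In both cases $\xi_2$ moves far to either side of zero, relative to $\theta_2$. This is due to the constant $s_k|\theta_k|$ in (7), which comes from the gradient at $y^0$. The effect can be iterated.

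**Lemma 3** *Let $0<|\theta_1|\le1/3$ and $0<|\theta_{k+1}|\le|\theta_k|/3$ for $1\le k<n$. Define*

$$\sigma_1=1,\qquad \sigma_{k+1}=s_k\sigma_k\operatorname{sign}\theta_k,\qquad \beta_k=\tfrac12(1+\sigma_k\operatorname{sign}\theta_k)\in\{0,1\}.$$

*Then the functions $\xi_k-\theta_k$, $1\le k\le n$, given by (7) have in total at least*

$$\sum_{k=1}^n\beta_k2^{n-k} \tag{8}$$

*sign changes on $[0,1]$. These are certified at points where $|\xi_k-\theta_k|\ge|\theta_k|$.*

*Proof.* Let $Z_1=0$ and $Z_{k+1}=2Z_k+\beta_k$. We claim that for each $k\le n$ there are points $0<\tau_0<\dots<\tau_{Z_k}\le1$ with

$$(-1)^l\sigma_k\,\xi_k(\tau_l)\ge3|\theta_k|.$$

For $k=1$ take $\tau_0=1$. Suppose the claim holds for $k$. Then $\xi_k-\theta_k$ changes sign between consecutive points $\tau_l$. Since $\xi_k(0)=0$, it also changes sign between $0$ and $\tau_0$ if $\beta_k=1$. This gives $Z_k+\beta_k$ sign changes with the stated margin.

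Choose a zero of $\xi_k-\theta_k$ in each of these intervals. At these zeros $s_k\xi_{k+1}=|\theta_k|$, while at the points $\tau_l$ we have $s_k\xi_{k+1}\le-|\theta_k|$. The two families interlace and contain $Z_{k+1}+1$ points in total. At the first of them, $\xi_{k+1}$ has sign $s_k$ if $\beta_k=1$ and sign $-s_k$ otherwise. This sign is $\sigma_{k+1}$. As $|\theta_k|\ge3|\theta_{k+1}|$, the claim holds for $k+1$.

Finally, $\sum_k(Z_k+\beta_k)=\sum_k(Z_{k+1}-Z_k)=Z_{n+1}$, which equals (8). $\square$

### 2.4 Long Paths for All Signs

**Theorem 1** *Let $m=n\ge1$ and $0<\delta<1$. There is a nonempty open set of data with $\sum_ia_ia_i^T\prec\delta H$ and the following properties.*

*(a) If $\delta\le|y_k^0|\le1$ for all $k$ and $y_1^0<0$, then*

$$N(s,y^0)\ge2^{n-1}\ \text{ for every }s,\qquad E_sN(s,y^0)\ge\tfrac34\,2^n-\tfrac12 .$$

*(b) If $y^0$ is uniformly distributed in $[-1,1]^n$, then for every $s$ the expected number of crossings is at least $\frac12(1-\delta)^n(2^n-1)$.*

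*Proof.* Let $\lambda=\delta/3$. Take (6) with the functions $h_k$ of Section 2.3 and with $m3^{m+1}\epsilon<\delta\lambda^m$. By (5), $\sum_ia_ia_i^T=\Omega\prec\delta H$. Consider starting points in the compact set

$$Y:=\{y^0\mid \delta\lambda^k\le|y^0_k|\le\lambda^k\text{ for all }k\}.$$

For these, $\theta=-y^0$ satisfies the hypothesis of Lemma 3. The error in Lemma 2 is smaller than every $|\theta_k|$, so $N(s,y^0)$ is at least the number (8).

That number depends only on $s$ and the signs of the $y_k^0$. By Lemma 1 and compactness of $Y$, the bound persists for all data in a neighborhood, simultaneously for all $s$ and all $y^0\in Y$.

The path (2) is invariant under linear changes of variables. Substituting $y_k=\lambda^k\tilde y_k$ turns $Y$ into the set $\delta\le|\tilde y_k|\le1$ and preserves the matrix inequality.

If $y_1^0<0$, then $\beta_1=1$ for every $s$. Moreover, $s_k$ can be chosen to give $\beta_{k+1}$ either value, so $(\beta_2,\dots,\beta_n)$ is uniformly distributed when $s$ is. This proves (a).

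For fixed $s$, the signs of $y^0$ correspond bijectively to the vectors $\beta\in\{0,1\}^n$. A uniform point of the cube satisfies $|y_k^0|\ge\delta$ for all $k$ with probability $(1-\delta)^n$, independently of its signs. This proves (b). $\square$

Thus even the best choice of signs can be within a factor two of the worst case, although all Hessians lie between $H$ and $(1+\delta)H$.

**Corollary 1** *For $m=n^2$ there are $H$, $b$ and a centrally symmetric probability density on $\mathbb R^{m+1}$ with the following property. If the $n$ pairs $(a_i,\gamma_i)$ are drawn independently from this density, and $y^0$ is drawn independently and uniformly from $[-1,1]^m$, then the expected number of crossings is at least $(2^n-1)/8$.*

*Proof.* Carry out the preceding construction in dimension $m$ with $\delta=1/(2n)$. Draw $n$ of its $2m$ signed terms independently and uniformly. With probability at least $1/2$ they belong to distinct coordinates. Given this, with probability at least $1/2$ these $n$ coordinates of $y^0$ have absolute value at least $\delta$.

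For a coordinate that is not drawn we have $h_k=0$, and (4) gives $\xi_{k+1}=\xi_k$. Lemma 3 therefore applies to the drawn coordinates. As in (b), the conditional expectation of $N$ is at least $(2^n-1)/2$.

By Lemma 1 and compactness, each of the $2m$ atoms may be replaced by the uniform distribution on a sufficiently small ball of common radius. $\square$

### 2.5 Relation to the Numerical Experiments

Symmetry and independence of the terms thus do not explain the observations in [10]. The data used there also have densities of moderate size, and this does give a bound.

**Proposition 2** *Fix $H$, $b$, the $a_i$ and $y^0$, and let $s=e$. Let the $\gamma_i$ be independent, with densities at most $\phi$ supported in bounded intervals. Suppose that $\|\nabla f_s(y^0)\|_2\le V$ for all $\gamma$ in the product of these intervals. Then the expected number of crossings is at most*

$$\phi\,V\,\lambda_{\min}(H)^{-1}\sum_{i=1}^n\|a_i\|_2 .$$

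*Proof.* Fix $i$ and all $\gamma_j$ with $j\ne i$. Let $\bar f$ be the function without term $i$. Its inverse gradient $P$ is monotone and has Lipschitz constant at most $1/\lambda_{\min}(H)$. If $r_i(y(t))=0$, then

$$\gamma_i-a_i^TP\Big(t\big(\nabla\bar f(y^0)+(a_i^Ty^0-\gamma_i)^+a_i\big)\Big)=0.$$

By monotonicity, the left-hand side increases in $\gamma_i$ with slope at least one. In $t$ it has Lipschitz constant at most $C_i:=V\|a_i\|_2/\lambda_{\min}(H)$.

The solutions $(t,\gamma_i)$ therefore lie on the graph of a $C_i$-Lipschitz function of $t\in[0,1]$. The number of preimages of $\gamma_i$, integrated over $\gamma_i$, is the total variation of this function and so is at most $C_i$. Multiplying by $\phi$ and summing over $i$ gives the claim. $\square$

For the first distribution in [10, Section 2.5], the expected number of crossings of (2), given $H$, is thus at most a polynomial in $m$ and $n$ divided by $\lambda_{\min}(H)$.

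## 3 The Average in Fixed Dimension

Let $\bar N(m,n)$ be the supremum of $E_sN(s,y^0)$ over all data and starting points. Let $N^*(m,n)$ be the supremum over all data of $E_s\sup_{y^0}N(s,y^0)$, where the starting point may depend on the signs. Clearly $\bar N\le N^*$. In this section $n\ge m\ge2$.

### 3.1 A Lower Bound from Random Walks

Let $K$ be the largest odd integer with $K\le n/m$, so that $K\ge n/(3m)$. We use $K$ terms for each coordinate and set the remaining terms to zero. Put

$$d_1=4^{-K-1},\qquad d_{k+1}=4^{-K-1}d_k/K,\qquad \theta_{k,j}=4^jd_k\quad(1\le j\le K+1).$$

In Section 2.2 take $y^0=0$ and

$$h_k(x)=\frac1{2K}\sum_{j=1}^K\big((s_{k,j}(x-\theta_{k,j}))^+\big)^2 .$$

Then (4) becomes $\xi_{k+1}=g_k(\xi_k)$, where

$$g_k(x)=\frac1K\sum_{j=1}^Ks_{k,j}\big(\theta_{k,j}-|x-\theta_{k,j}|\big).$$

At $x=\theta_{k,l+1}$ with $0\le l\le K$ we obtain

$$Kg_k(x)=W_{k,l}\,x+2\sum_{j\le l}s_{k,j}\theta_{k,j},\qquad W_{k,l}:=\sum_{j>l}s_{k,j}-\sum_{j\le l}s_{k,j}.$$

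The integer $W_{k,l}$ is odd, and $2\sum_{j\le l}\theta_{k,j}<\frac23x$. Hence $g_k(x)$ has the sign of $W_{k,l}$, and

$$|g_k(x)|>\frac{x}{3K}>\frac{d_k}{K}=\theta_{k+1,K+1}. \tag{9}$$

Let $R_k$ be the number of sign changes in $W_{k,0},\dots,W_{k,K}$. Two consecutive members have the form $U+s_{k,l}$ and $U-s_{k,l}$, where $U$ is a sum of $K-1$ independent signs. They have opposite signs exactly when $U=0$. Therefore

$$E_sR_k=K\binom{K-1}{(K-1)/2}2^{1-K}\ge\sqrt{K/2}.$$

Call an interval a *sweep* of $\xi_k$ if $\xi_k\le0$ at one end and $\xi_k\ge\theta_{k,K+1}$ at the other. The interval $[0,1]$ is a sweep of $\xi_1$. Within a sweep of $\xi_k$, start from the end where $\xi_k\le0$ and mark the points at which $\theta_{k,1},\dots,\theta_{k,K+1}$ are first reached. By (9), these points delimit $R_k$ nonoverlapping sweeps of $\xi_{k+1}$.

Thus $\xi_m$ has $R_1\cdots R_{m-1}$ nonoverlapping sweeps. Each gives a sign change of $\xi_m-\theta_{m,j}$ for every $j\le K$, with margin at least $d_m$. If $m3^{m+1}\epsilon<d_m$, Lemma 2 yields $N(s,0)\ge KR_1\cdots R_{m-1}$. The $R_k$ are independent, so

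$$\bar N(m,n)\ge K\Big(\frac K2\Big)^{(m-1)/2}\ge2\Big(\frac n{6m}\Big)^{(m+1)/2}. \tag{10}$$

### 3.2 An Upper Bound from Threshold Functions

Let $p$ be a real polynomial without zeros on $\{0,1\}^n$. The *average sensitivity* of its sign is the expected number of coordinates of a uniform point of $\{0,1\}^n$ whose change alters the sign of $p$. Let $\alpha(m,n)$ be its maximum over all such $p$ of degree at most $m$. The study of this quantity goes back to Gotsman and Linial [8]. Kane [11] proved that for every $m$ there is a constant $C_m$ with

$$\alpha(m,n)\le C_m\sqrt n\,(\log n)^{C_m}\qquad(n\ge3). \tag{11}$$

By Lemma 1 we may assume that the hyperplanes $X_i:=\{y\mid r_i(y)=0\}$ are in general position and that $r_i(y_J)\ne0$ whenever $i\notin J$. For each $s$ we may also assume that $v:=\nabla f_s(y^0)$ is in general position.

Fix $i$. The other hyperplanes divide $X_i$ into relatively open faces. We call those of dimension $m-2$ *walls*. Each wall lies in exactly one further hyperplane $X_j$, and $X_i\cap X_j$ contains at most $\sum_{l=0}^{m-2}\binom{n-2}l\le n^{m-2}$ walls.

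Call a wall in $X_i\cap X_j$ with active set $J$ *critical* if $r_i(y_J)$ and $r_i(y_{J\cup\{j\}})$ have opposite signs. Let $F_i(s)$ be the number of critical walls. It does not depend on $y^0$.

**Lemma 4** *Under these assumptions the path meets $X_i$ for at most $1+F_i(s)$ values of $t>0$.*

*Proof.* Let $\bar y(t)$ minimize $f_s(y)-tv^Ty$ on $X_i$. Then

$$\nabla f_s(\bar y(t))=tv+\mu(t)a_i$$

with a continuous multiplier $\mu$, and $y(t)\in X_i$ holds exactly when $\mu(t)=0$.

The gradient of the restriction of $f_s$ to $X_i$ is a bijection onto $\mathbb R^m/\mathbb Ra_i$ that is affine on each face. For $v$ in general position, the open ray through $v$ in this quotient misses the images of all faces of dimension at most $m-3$. It meets the image of each wall at most once.

The times at which $\bar y$ meets a wall divide $(0,\infty)$ into intervals with constant active set $J\not\ni i$. On such an interval, (3) and $r_i(\bar y(t))=0$ give

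$$\frac{\mu(t)}t=-\frac{a_i^TH_J^{-1}v+r_i(y_J)/t}{a_i^TH_J^{-1}a_i}.$$

This is strictly monotone in $t$, in the direction given by the sign of $r_i(y_J)$. The direction can change only at a critical wall. Hence $(0,\infty)$ splits into at most $1+F_i(s)$ intervals on which $\mu(t)/t$ is strictly monotone, and each contains at most one zero. $\square$

It remains to average $F_i$. Let $x$ be the indicator vector of $J\not\ni i$. Then

$$p_i(x):=\det(H_J)\,r_i(y_J)=a_i^T\operatorname{adj}(H_J)\Big(\sum_{j\ne i}x_j\gamma_ja_j-b\Big)-\gamma_i\det H_J$$

is a polynomial of degree at most $m$ in the $x_j$ with $j\ne i$, because $H_J$ is affine in $x$. It has the sign of $r_i(y_J)$.

On a fixed wall in $X_i\cap X_j$, all other $r_l$ have fixed nonzero signs. For uniform $s$, the active set of the wall is therefore a uniform subset of $\{1,\dots,n\}\setminus\{i,j\}$. The probability that the wall is critical equals the probability that changing $x_j$ alters the sign of $p_i$. Summing over the walls and over $j$ gives

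$$E_sF_i\le n^{m-2}\alpha(m,n).$$

Together with Lemma 4, (10) and (11), this proves the following result.

**Theorem 2** *For $n\ge m\ge2$,*

$$2\Big(\frac n{6m}\Big)^{(m+1)/2}\le\bar N(m,n)\le N^*(m,n)\le n+n^{m-1}\alpha(m,n).$$

*For fixed $m$ the upper bound is $O(n^{m-1/2}(\log n)^{C_m})$. In particular, $\bar N(2,n)$ and $N^*(2,n)$ are both $n^{3/2+o(1)}$.*

In the plane there are thus three different exponents. The exponent is $2$ in the worst case [10], $3/2$ for random signs and a prescribed starting point, and $1$ for random signs and a prescribed gradient.

### 3.3 An Open Problem

For $m\ge3$ the exponents $(m+1)/2$ and $m-1/2$ differ, and we have not closed this gap. The curve $\bar y$ in Lemma 4 is itself a Newton path in dimension $m-1$, which suggests an induction that saves a factor $\sqrt n$ in each dimension. The obstacle is that the active set of a wall need not be uniformly distributed once it is known that $\bar y$ meets that wall.

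## 4 The Self-Dual Simplex Method

Consider the linear program

$$\text{minimize }\ c^Tz\ \text{ s.t. }\ Az\ge b,\quad z\ge0 .$$

Dantzig's self-dual method [4] embeds it in the family

$$(P_\mu)\qquad\text{minimize }\ (c+\mu e)^Tz\ \text{ s.t. }\ Az\ge b-\mu e,\quad z\ge0 .$$

For large $\mu$ the slack basis is optimal. The method decreases $\mu$ and pivots to maintain an optimal basis, until $\mu=0$ or $(P_\mu)$ ceases to have an optimal solution. This is the algorithm that Smale [17] analyzed under a different probabilistic model.

In the sign-invariant model of [2, 3, 19], each row of $(A,b)$ and each column of $A$, together with its cost, is multiplied by an independent uniform sign. Those papers replace the *covering vector* $e$ by powers of a sufficiently small number. We show that such a change is needed.

**Theorem 3** *For all $m,p\ge1$ there is a nonempty open set of data $(A,b,c)$ with $A\in\mathbb R^{m\times pm}$ on which the number of pivots of the self-dual method, averaged over all sign changes of rows and columns, is at least*

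$$\tfrac12(1-2^{-p})^m(2^m-1).$$

*For $p=2$ this is at least $\frac14(3/2)^m$.*

*Proof.* Use variables $z_{k,l}$ with $1\le k\le m$ and $1\le l\le p$. Take $c=0$ and the constraints

$$3^k\Big(u_k+2\sum_{j<k}u_j\Big)\ge3^k,\qquad\text{where } u_k:=4^k\sum_lz_{k,l}.$$

After applying row signs $s_k$ and column signs $s'_{k,l}$, we have $u_k=4^k\sum_ls'_{k,l}z_{k,l}$, and the rows of $(P_\mu)$ read

$$s_ku_k\ge s_k\eta_k-3^{-k}\mu,\qquad \eta_k:=1-2\sum_{j<k}u_j. \tag{12}$$

Call the signs *admissible* if for every $k$ there is an $l$ with $s'_{k,l}=s_k$. This event has probability $(1-2^{-p})^m$ and is independent of $s$. Assume from now on that it occurs, and let $\mu>0$.

*The optimal solution.* Define recursively

$$\bar\eta_1=1,\qquad \bar u_k=s_k(s_k\bar\eta_k-3^{-k}\mu)^+,\qquad \bar\eta_{k+1}=\bar\eta_k-2\bar u_k .$$

By admissibility, $\bar u$ comes from a feasible $z$ with $e^Tz=\sum_k4^{-k}|\bar u_k|$.

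For any feasible $z$, let $\hat u_k:=s_k(s_k\eta_k-3^{-k}\mu)^+$ and $\rho_k:=|u_k-\hat u_k|$. By (12), $|u_k|=|\hat u_k|+\rho_k$. The map $\eta_k\mapsto\eta_k-2\hat u_k$ has slopes $\pm1$. Induction therefore gives

$$|\hat u_k-\bar u_k|\le|\eta_k-\bar\eta_k|\le2\sum_{j<k}\rho_j .$$

Since $e^Tz\ge\sum_k4^{-k}|u_k|$, it follows that

$$e^Tz-\sum_k4^{-k}|\bar u_k|\ \ge\ \sum_k4^{-k}\Big(\rho_k-2\sum_{j<k}\rho_j\Big)\ \ge\ \frac13\sum_k4^{-k}\rho_k .$$

Hence every optimal solution of $(P_\mu)$ has $u=\bar u$.

*The folds.* Put $\tau=1/\mu$, $\xi_k=\bar\eta_k/\mu$ and $\theta_k=s_k3^{-k}$. Then the $\xi_k$ satisfy (7). In Lemma 3 all $\sigma_k$ equal $1$, and $\beta_k=(1+s_k)/2$. The functions $\xi_k-\theta_k$ therefore have at least $\sum_k\beta_k2^{m-k}$ sign changes, and this number has mean $(2^m-1)/2$.

These functions have slopes $\pm1$ and hence finitely many zeros. We can thus certify all the sign changes on a finite set $M$ of positive values of $\mu$ at which none of the functions vanishes.

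For $\mu\in M$, every optimal solution has the following property:

$$\begin{aligned}&\text{the slack of row $k$ is positive} &&\text{if } s_k(\xi_k-\theta_k)<0,\\ &\text{some $z_{k,l}$ is positive} &&\text{if } s_k(\xi_k-\theta_k)>0.\end{aligned} \tag{13}$$

*Perturbation.* For $\mu\in M$, the program $(P_\mu)$ has positive costs. It is strictly feasible, as one sees by making $s_1u_1,s_2u_2,\dots$ large in turn. For nearby data, optimal solutions therefore exist and stay bounded, and as the perturbation tends to zero their limit points are optimal for the unperturbed program.

Consequently (13), with the unperturbed $\xi_k$, persists on a neighborhood of the data. One neighborhood serves for all admissible signs and all $\mu$ in the associated finite sets. Primal and dual feasibility are preserved when $\mu$ increases, so the method does not stop before reaching $\min M$.

*Counting pivots.* Property (13) exhibits $m$ positive variables, and a basis has only $m$ members. At $\mu\in M$, the basis thus contains exactly one variable from each group consisting of slack $k$ and $z_{k,1},\dots,z_{k,p}$. This variable is the slack exactly when $s_k(\xi_k-\theta_k)<0$.

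Each sign change between consecutive points of $M$ therefore replaces a different basic variable, and a pivot replaces only one. The method makes at least $\sum_k\beta_k2^{m-k}$ pivots for admissible signs. Averaging proves the theorem. $\square$

**Remark 2** Scaling rows and columns commutes with sign changes. Theorem 3 therefore holds for every positive covering vector that is fixed before the data are chosen. In particular, the small parameter in [3, 19] must depend on the data or be handled symbolically.

## 5 Concluding Remark

A line in the gradient space that is chosen independently of the signs produces at most $n$ crossings on average. A starting point that is chosen independently of the signs can produce $2^{n-1}$ crossings for all of them. The same dependence on the signs makes the average of the original self-dual simplex method exponential. In fixed dimension random signs do help, and in the plane the resulting exponent is $3/2$.

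Our lower bounds use specially constructed distributions. They do not decide the behavior of the self-dual method on Gaussian data. They also do not cover Newton's method with exact line search, or the primal-dual function of [10], whose Hessians may be singular.
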